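# Rewiring an Expander: The Limits of Depth-Free Stability for the Tree Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tree Mover's Distance (TMD) of Chuang and Jegelka turns a graph perturbation into a stability certificate for graph neural networks (GNNs). When $k$ pairs of edges of an $N$-node regular graph are rewired, their analysis bounds the normalized TMD at depth $L$ by $O(kL/N)$. Random walks on an expander mix in $O(\log N)$ steps, so one might hope to replace $L$ by $\log N$ there. We show how much of this improvement is possible. First, the depth can be removed: on every $d$-regular graph with spectral gap $\gamma$, the distance is $O(k\log N/(\gamma N^{a}))$ with $a=\gamma^2/(26\log d)$, for all depths and weights. Second, no positive exponent works for all expanders: for every $\eta>0$ there are 3-regular expanders with scalar features on which the original bound is tight up to depth $N^{1-\eta}$. A GNN with sup-norm Lipschitz layers attains this lower bound.

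## 1 Introduction

A stability certificate should say that changing a few edges of a large graph has little effect on a model. Chuang and Jegelka [1] obtain one in two steps. They bound the change in a GNN's output by TMD (their Theorem 8), and they bound TMD by counting the affected parts of the computation trees (their Proposition 10). For rewiring, the count gives $O(kL/N)$ after normalization. It charges a walk in full once the walk has used a changed edge.

This looks wasteful on a graph that mixes quickly. A diverted walk forgets the diversion after $O(\log N)$ steps, and TMD is free to realign the trees. However, TMD aligns trees one level at a time, so it has to bring two walks together without knowing their future steps. The relevant time scale is the meeting time of the best *co-adapted* coupling. Independent walks on an expander meet after about $N$ steps, which leaves the whole range from $\log N$ to $N$ open.

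We show that the worst case is below $N$ by a power, and that this power can be arbitrarily small. Our contributions are as follows.

- On every bounded-degree expander, some co-adapted coupling beats independent walks by a power of $N$. This gives a rewiring bound for TMD that is independent of the depth and the weights.
- For every $d\ge3$ and $\eta>0$, we construct $d$-regular expanders on which every co-adapted coupling needs $N^{1-\eta}$ steps. On them, the bound $O(kL/N)$ is tight for $\log N\le L\le N^{1-\eta}$ whenever $kL\le N$.
- The lower bound is attained by an actual GNN. Hence it also applies to any other graph metric that certifies the same networks.

## 2 Related Works

**TMD and Stability.** Jain et al. [2] compute TMD exactly between a graph and an induced subgraph, where the identity plan is optimal. Theorem 4 below shows that for rewiring, the counting bound can be far from optimal. Davidson and Dym [3] and Sverdlov et al. [4] bound GNN distances from below by TMD, with constants depending on size and depth. Oono and Suzuki [5] show that the spectral gap contracts Euclidean node representations, an argument we reuse in Theorem 10(b).

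**Distances between Markov Chains.** Chen et al. [6] interpret hierarchical transport through couplings of random walks. On regular graphs, normalized TMD is one of the optimal transport Markov distances of Brugère, Wan and Wang [7]. They prove that the related Weisfeiler–Lehman distance converges with depth, at a rate that depends on the chains. Theorem 10(a) uses Kantorovich duality as it is used for bisimulation metrics [8]. Proposition 8 follows the multiscale style of proofs that a filtration is not standard [9, 10].

**Co-adapted Couplings.** Such couplings can be slower than mixing [11]. The closest lower bound we know is that of Kumar and Ramesh [12], who prove an exponential separation for the Jerrum–Sinclair chain on matchings. That chain has unbounded degree. Our examples are simple random walks with fixed degree and constant gap, and the lower bound is nearly the number of states. For meeting times of independent walks, see [13].

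## 3 Background on TMD and Couplings

The graphs we compare are simple and $d$-regular, with $d\ge3$, $N$ nodes and features $x_v\in[1,2]$. A graph with adjacency matrix $A$ has *gap* $\gamma$ if all eigenvalues of $A/d$ except the top one have modulus at most $1-\gamma$. An expander family has fixed $d$ and $\gamma>0$. We write $\mathcal W_\delta$ for the Wasserstein-1 distance with ground pseudometric $\delta$, and $\mathcal U(V)$ for the uniform distribution on $V$. Logarithms are natural.

Consider computation trees with levels $0,\dots,L$. The weight function $w$ of [1] gives level $t$ a cumulative weight $\omega_t>0$. Put $Z=\sum_t\omega_td^t$ and $\mu_t=\omega_td^t/Z$. Let $G,G'$ have node sets $V,V'$, and let $P$ be the simple random walk on their disjoint union. No blank trees occur, and the definition of TMD becomes

$$\Theta_{L+1}=0,\qquad \Theta_t(u,v)=\mu_t|x_u-x_v|+\mathcal W_{\Theta_{t+1}}\big(P(u,\cdot),P(v,\cdot)\big),$$

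$$\overline{\mathrm{TMD}}_L(G,G'):=\frac{\mathrm{TMD}^{L+1}_w(G,G')}{NZ}=\mathcal W_{\Theta_0}\big(\mathcal U(V),\mathcal U(V')\big)\in[0,1].$$

The *Pascal weights* of [1, Theorem 8] are $\omega_t=\binom Lt\epsilon^t$, for a fixed $\epsilon>0$.

**Definition 1 (Co-adapted Coupling).** Processes $X_t,Y_t$ adapted to a common filtration $\mathcal F_t$ form a co-adapted coupling of $P$-walks if, given $\mathcal F_t$, the laws of $X_{t+1}$ and $Y_{t+1}$ are $P(X_t,\cdot)$ and $P(Y_t,\cdot)$.

Dynamic programming gives

$$\Theta_t(u,v)=\min\ \mathbb E\sum_{i=t}^L\mu_i\,|x_{X_{i-t}}-x_{Y_{i-t}}|,\tag{1}$$

where the minimum is over co-adapted couplings started at $(u,v)$.

**Definition 2 (Rewiring).** A *$k$-rewiring* of $G$ is a $d$-regular graph $G'$ with the same nodes and features that lacks at most $2k$ edges of $G$. We write $v'$ for the copy of $v$ in $G'$.

For example, switching two edges $ab,ce$ to $ac,be$ is a 1-rewiring.

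## 4 Depth-Free Stability on Every Expander

**Theorem 3 (Coupling Beats Independence).** Let $G$ have gap $\gamma>0$, and put $a=\gamma^2/(26\log d)$. From any two nodes, some co-adapted coupling of simple random walks has expected meeting time at most $15\gamma^{-1}N^{1-a}\log N$.

The proof tracks the best probability of meeting at time $t$, averaged over starting pairs. While this probability is supported on few pairs, expansion in both coordinates forces its average to grow by a fixed factor at each step.

**Theorem 4 (Depth-Free Stability).** Under the same assumptions, for all features, weights, depths and $k$-rewirings,

$$\overline{\mathrm{TMD}}_L(G,G')\le\min\left\{\frac{4kL}{dN},\ \frac{20\,k\log N}{\gamma\,N^{a}}\right\}.$$

The first term has the order obtained in [1]. The second shows that an expander tolerates polynomially many rewirings at all depths simultaneously.

## 5 Expanders on Which the Linear Bound Is Tight

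The exponent in Theorem 4 deteriorates with the gap. Our main result shows that this is necessary, even at degree three.

**Theorem 5 (Tightness up to Nearly Linear Depth).** Fix $d\ge3$, $\epsilon>0$ and $\eta\in(0,1/3]$. There are $\gamma,c>0$ and arbitrarily large $d$-regular graphs $G$, with gap $\gamma$ and features in $[1,2]$, with the following property. For every $k\ge1$ there is a $k$-rewiring $G'$ such that, with Pascal weights and for all $L\ge\log N$,

$$\overline{\mathrm{TMD}}_L(G,G')\ge c\,\min\left\{1,\ \frac{k\min\{L,N^{1-\eta}\}}N\right\}.$$

Thus $N^\eta$ switches can move an expander by a constant fraction of the largest possible distance. In particular, there is no bound of the form $C(d,\gamma)\,kN^{-a}$ with $a>0$ independent of $\gamma$.

### 5.1 Cable Graphs

**Definition 6 (Cable Graph).** Let $H$ be a graph whose edges have colors in $\{1,\dots,M\}$. Let $Q>d$ be a power of two, and put $B=2Q^M$. First form a graph $\widehat H$ in which each node $z$ has a size $|z|$.

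- Each node $v$ of $H$ becomes a *hub*: a path on $\deg v$ nodes of size $B$, one for each incident edge.
- Each edge of color $\chi$ becomes a *cable*: a path between its two hub nodes, whose interior nodes have sizes
$$B,\ B/2,\ \dots,\ 2Q^\chi,\ \underbrace{Q^\chi,\dots,Q^\chi}_{Q^\chi+1},\ 2Q^\chi,\ \dots,\ B/2,\ B.$$

To obtain $G$, replace each $z$ by a class of $|z|$ nodes. Join adjacent classes of equal size by a perfect matching. If one class is twice as large as the other, join each node of the smaller to its own two nodes of the larger. All nodes of a class now have the same degree, at most 3. Finally, add a regular graph inside each class to raise the degree to $d$. Choose these graphs so that the part of $G$ over each cable is connected and contains a triangle.

All cables have about the same electrical resistance, so a walk has no strong preference between colors. But it crosses a cable of color $\chi$ diffusively, in steps of relative size $Q^{-\chi}$. Two walks that approach each other on cables of different colors gain little by correlating their steps. A random coloring makes equal colors rare along every short route.

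Let $P_\alpha=\alpha I+(1-\alpha)A/d$ for $\alpha\in[0,1)$.

**Theorem 7 (Slow Coupling).** Fix $d\ge3$ and $\eta\in(0,1/3]$. There is an expander family of $d$-regular cable graphs, each with a symmetric relation *near*, such that:

1. Each node is near at most $N^{2/5}$ nodes.
2. Let $\alpha\in[0,1)$ and $r=O(\log\log N)$. Uniformly over co-adapted couplings of $P_\alpha$-walks started at nodes that are not near,
$$\Pr\big[\mathrm{dist}(X_t,Y_t)\le r\text{ for some }t\le N^{1-\eta}\big]=o(1).$$

By Theorem 3, this fails for $\eta=0$ on every expander family.

### 5.2 From Slow Coupling to Rewiring

Walks that stay apart could still see similar features, so two more steps are needed. Fix $\alpha$, write $P=P_\alpha$, and define pseudometrics on $V\sqcup V'$ by

$$\delta_1(u,v)=|Px(u)-Px(v)|,\qquad \delta_{t+1}(u,v)=\mathcal W_{\delta_t}\big(P(u,\cdot),P(v,\cdot)\big).$$

They are bounded by 1, and their restrictions to $V$ do not depend on $G'$. Put $\Delta_t=\mathcal W_{\delta_t}(\mathcal U(V),\mathcal U(V'))$. In the next two statements, $d,\gamma,\alpha$ are fixed, $G$ is any graph with gap $\gamma$, and $N$ is large.

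**Proposition 8 (Scalar Features Separate Distant Nodes).** There are $c_0>0$ and $R=O(\log\log N)$ such that, for independent uniform features in $[1,2]$, with probability at least $1-1/N$ we have $\delta_R(u,v)\ge c_0$ whenever $\mathrm{dist}(u,v)>2R$.

**Proposition 9 (Rewiring).** Fix $c_1\in(0,1]$. Let $R=O(\log\log N)$, and let $T\in[2\log N,\,N/\log N]$ be an integer. Suppose that under some symmetric relation each node is near at most $N^{2/5}$ nodes, and that $\delta_t(u,v)\ge c_1$ whenever $u,v\in V$ are not near and $R\le t\le T$. Then for each $k\ge1$ some $k$-rewiring satisfies

$$\Delta_t\ge c\min\{1,\ k\min\{t,T\}/N\}\qquad\text{for all }t\ge\log N,$$

where $c>0$ depends only on $d,\gamma,\alpha,c_1$.

## 6 Consequences for the Stability of GNNs

Consider the Graph Isomorphism Network (GIN) analyzed in [1]:

$$z_v^{(0)}=x_v,\qquad z^{(l)}_v=\phi^{(l)}\Big(z^{(l-1)}_v+\epsilon\sum_{u\sim v}z_u^{(l-1)}\Big),\qquad h(G)=\phi^{(L+1)}\Big(\sum_vz_v^{(L)}\Big).$$

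If $\phi^{(l)}$ is $K_l$-Lipschitz, define the *response* of $h$ as

$$\frac{|h(G)-h(G')|}{N(1+\epsilon d)^L\prod_lK_l}.$$

Theorem 8 of [1] bounds the response by $\overline{\mathrm{TMD}}_L$ with Pascal weights. Its argument does not depend on the choice of norm.

**Theorem 10 (Response of GIN).**

(a) For the graphs of Theorem 5 and every $L\ge\log N$, some $L$-layer GIN has response at least the lower bound of that theorem. It has width at most $2N^2$, and its layers are 1-Lipschitz in the sup norm.

(b) If Lipschitz constants are measured in the Euclidean norm, then every GIN has response $O_\epsilon(k\log N/(\gamma N))$ to every $k$-rewiring of a graph with gap $\gamma$.

The hoped-for logarithmic bound is therefore true for Euclidean networks. By Theorem 5 it cannot be proved through TMD, and by part (a) it is false without an assumption on the norm.

## 7 Conclusion

On expanders, the factor $L$ in the rewiring bound can be capped at $N^{1-a}$ for some $a>0$. No single $a$ works for all expanders, even those of degree three. The same holds for the best co-adapted meeting time. We have not determined how fast the optimal exponent decays as $\gamma\to0$, and the constants in our construction are very large.

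## Appendix A: Proofs

### A.1 Preliminaries

A ball $B_r(u)$ in $G$ has at most $b^r$ nodes, where $b=d+1$. By the spectral theorem,

$$|P_\alpha^t(u,v)-1/N|\le\lambda^t\qquad\text{for any }\lambda\ge1-(1-\alpha)\gamma.\tag{2}$$

If $P,P'$ are the kernels of $G$ and a $k$-rewiring, viewed on the same node set, then

$$\sum_u\|P(u,\cdot)-P'(u,\cdot)\|_{\rm TV}\le4k/d.\tag{3}$$

As in (1), minimizing over co-adapted couplings started at $(u,v)$,

$$\delta_{t+j}(u,v)=\min\mathbb E\,\delta_t(X_j,Y_j)\ge\mathcal W_{\delta_t}\big(P^j(u,\cdot),P^j(v,\cdot)\big).\tag{4}$$

### A.2 Proof of Theorem 3

Let $g_0(u,v)=\mathbf 1[u=v]$ and $g_{t+1}(u,v)=\max_\pi\frac1d\sum_ig_t(u_i,v_{\pi(i)})$. Here $u_i,v_i$ are the neighbors of $u,v$, and $\pi$ ranges over permutations. Following the maximizing permutations gives a co-adapted coupling with $\Pr[X_t=Y_t]=g_t(u,v)$. Let $\bar g_t$ be the average over all pairs, so $\bar g_0=1/N$. We claim that

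$$\bar g_{t+1}\ge(1+\gamma^2/12)\,\bar g_t\qquad\text{if }d^{2t}\le N/4.\tag{5}$$

For a $d\times d$ matrix $F$, order the rows and the columns at random. In each of the $\lfloor d/2\rfloor$ consecutive $2\times2$ diagonal blocks, choose the better of the two matchings. Taking expectations and using $\lfloor d/2\rfloor/(2d)\ge1/6$ gives

$$\max_\pi\frac1d\sum_iF_{i\pi(i)}\ge\mathbb EF_{ij}+\frac16\,\mathbb E|F_{ij}-F_{ij'}-F_{i'j}+F_{i'j'}|.$$

We may take the four indices independent and uniform, since repeated indices contribute zero to the last term. Hence

$$\bar g_{t+1}-\bar g_t\ge\frac16\,\mathbb E\,|g_t(U,S)-g_t(U,S')-g_t(U',S)+g_t(U',S')|,$$

where $(U,U')$ and $(S,S')$ are independent stationary steps of $P^2$.

For any $f:V\to\mathbb R$ we have $\mathbb E|f(U)-f(U')|\ge\gamma\,\mathbb E|f(U)-f(\tilde U)|$, where $\tilde U$ is an independent uniform node. For indicators this is the spectral gap inequality for $P^2$, and the general case follows by integrating over level sets. Apply it in each coordinate. At the cost of a factor $\gamma^2$, all four nodes become independent.

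Every row and column of $g_t$ has at most $d^{2t}\le N/4$ nonzero entries. So, given $(U,S)$, both subtracted terms vanish with probability at least $1/2$. The absolute value is then at least $g_t(U,S)$. This proves (5).

Take $t=\lfloor\log(N/4)/(2\log d)\rfloor$. Then $\bar g_t\ge N^{-1}e^{\gamma^2t/13}\ge e^{-2/13}N^{a-1}$. A *round* consists of $\lceil\gamma^{-1}\log(2N)\rceil$ independent steps followed by the $t$-step coupling above. Its length $\rho$ is at most $3\gamma^{-1}\log N$. By (2), after the independent steps each pair has probability at least $1/(4N^2)$. So a round ends in a meeting with probability at least $p=N^{a-1}/5$.

Repeat rounds until one succeeds, and keep the walks together afterwards. For every starting pair, the probability of no success by time $i$ is at most $\psi(i):=(1-p)^{\lfloor i/\rho\rfloor}$, and

$$\sum_{i\ge0}\psi(i)=\rho/p\le15\gamma^{-1}N^{1-a}\log N.\tag{6}$$

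This proves the theorem. ∎

### A.3 Proof of Theorem 4

Let $m_t$ be the average of $\Theta_t(v,v')$ over $v$. Then $\overline{\mathrm{TMD}}_L\le m_0$ and $m_{L+1}=0$. Transport $P(v,\cdot)$ first to $P'(v,\cdot)$ inside $V$, and then move each node to its copy. Since $P'$ is doubly stochastic, (3) gives

$$m_t\le m_{t+1}+\frac{4k}{dN}\max_{u,v\in V}\Theta_{t+1}(u,v).$$

By (1) and the coupling of A.2, $\Theta_t\le\sum_{i\ge t}\mu_i\psi(i-t)$ on $V\times V$. Summing over $t$,

$$m_0\le\frac{4k}{dN}\sum_{i=0}^L\mu_i\sum_{j<i}\psi(j).$$

The two bounds follow from $\psi\le1$ and from (6). ∎

### A.4 Proof of Theorem 7

Put $\beta=\eta/4$ and choose constants in the following order.

- Take an integer $q$ with $12\Lambda\le q^\beta$, where $\Lambda=6+2\log q$.
- Put $\kappa=4/q$ and $M=\lceil q^{30/\beta}\rceil$.
- Take a power of two $Q>\max\{d,5q^2\}$ such that $B=2Q^M$ satisfies $2\log_2B+2\le Q$.

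Implicit constants may depend on these choices. Let $n$ be large and even, and put $\ell=\lfloor\log_qn\rfloor$. A *route* is a non-backtracking walk.

#### The base graph

Let a route have edges $e_1,\dots,e_j$. A *schedule* for it is a sequence of pairs $(i,i')$ with $i<i'$, starting at $(1,j)$. Each step increases $i$ by one, decreases $i'$ by one, or does both. A pair is *resonant* if $e_i$ and $e_{i'}$ are different edges of the same color.

**Lemma 11.** There is an $n$-node graph $H$, with degrees in $\{q,q+1\}$ and edges colored by $M$ colors, such that:

(i) its second smallest Laplacian eigenvalue is at least 1;

(ii) any two nodes are joined by $O(\log^{10}n)$ routes of each length $j\le\ell$;

(iii) every schedule of a route of length at most $\ell$ has fewer than $\beta\ell$ resonant pairs.

*Proof.* Start with a uniformly random $(q+1)$-regular graph. We use three known facts. With probability $1-o(1)$, its second adjacency eigenvalue is at most $2\sqrt q+1$ [14]. With probability $1-o(1)$, every ball of radius $\lfloor\ell/5\rfloor$ contains at most one cycle [15, Lemma 2.1]. Finally, events of probability $1-o(1)$ in the configuration model also have probability $1-o(1)$ for this graph [16].

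For (ii), fix $u,v$. Expose by breadth-first search all edges incident to nodes within distance $\lfloor\ell/2\rfloor$ of $\{u,v\}$. These edges contain every route from $u$ to $v$ of length at most $\ell$. There are $O(\sqrt n)$ pairings, and each hits an already discovered node with conditional probability $O(1/\sqrt n)$. The probability of $j=\lceil\log n\rceil$ such collisions is at most $O(1)^j/j!=o(n^{-2})$. So we may assume that every pair $u,v$ has fewer.

Let $U$ consist of $u$, $v$, the endpoints of collision edges, and their ancestors in the search forest. Then $|U|=O(\log^2n)$. The other exposed nodes lie in pendant trees, which a route from $u$ to $v$ cannot enter. Cut the route into six pieces of prescribed lengths at most $\lfloor\ell/5\rfloor$. In a ball with at most one cycle, at most two routes have given endpoints and length, one for each direction around the cycle. This leaves at most $2^6|U|^5$ routes.

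Cycles of length at most $\ell/5$ are node-disjoint. Delete one edge from each to obtain $H$. The deleted edges form a matching, so Laplacian eigenvalues drop by at most 2. As $q$ is large, (i) holds, and (ii) is preserved. The girth now exceeds $\ell/5$. Hence a route of length at most $\ell$ uses each node, and so each edge, at most five times.

Color the edges independently and uniformly. Fix a route, a schedule, and $s=\lceil\beta\ell\rceil$ of its pairs with $e_i\ne e_{i'}$. Each successive pair contains a new index, so the pairs involve at least $s/5$ different edges. As a graph on these edges, the pairs leave no vertex isolated, so they contain a forest with at least $s/10$ pairs. They are therefore all resonant with probability at most $M^{-s/10}\le q^{-3\ell}$.

There are at most $3q^{2\ell+1}$ routes, $3^\ell$ schedules per route, and $2^\ell$ choices of pairs. The union bound is $3q(6/q)^\ell=o(1)$. ∎

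Let $G$ be the cable graph of $H$. The choices required in Definition 6 are possible for the following reasons. Classes have even size greater than $d$, so the inner regular graphs exist. The $Q^\chi-1$ inner classes in the middle of a cable have degree 2 before the last step, so the $i$th can join the $i$th and $(i+1)$st of the $Q^\chi$ parallel strands. An interior class of size $B$ also has degree 2, and can join two nodes with a common neighbor.

Define $\pi:G\to H$ by sending each hub to its node and the interior of each cable to one fixed endpoint. This map is 1-Lipschitz and has bounded fibers, so $N=\Theta(n)$. Call $u,v$ *near* if $\mathrm{dist}_H(\pi u,\pi v)\le\ell/3$. Each node is near $O(n^{1/3})$ nodes, which proves part 1.

#### Expansion

For $\varphi:V\to\mathbb R$, let $\bar\varphi(v)$ be its value at a fixed node of $\pi^{-1}(v)$. Nodes with equal or adjacent images are joined by paths of bounded length. Each edge lies on boundedly many such paths, so

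$$\sum_{vy\in E(H)}(\bar\varphi(v)-\bar\varphi(y))^2+\sum_{u}(\varphi(u)-\bar\varphi(\pi u))^2=O\Big(\sum_{uz\in E(G)}(\varphi(u)-\varphi(z))^2\Big).$$

With (i) and the bounded fibers, this keeps the second eigenvalue of $A/d$ away from 1.

Every node $u$ is within bounded distance of a triangle, so it lies on a closed walk of bounded odd length. Along that walk, $2\varphi(u)$ is an alternating sum of terms $\varphi(y)+\varphi(z)$. Thus $\sum_u\varphi(u)^2=O\big(\sum_{yz\in E(G)}(\varphi(y)+\varphi(z))^2\big)$, which keeps the spectrum away from $-1$.

#### Crossing two cables

A $P_\alpha$-walk on $G$ projects to a Markov chain on $\widehat H$. Apart from holding steps, this is the network walk with conductances $\max\{|z|,|z'|\}$. A cable of color $\chi$ has at most $2Q^\chi$ edges, each of resistance at most $Q^{-\chi}$. Its total resistance is $1+2Q^{-\chi}\in[1,2]$.

Lift the walk to the universal cover of $\widehat H$, which is a tree, and orient a cable there. From its initial node, send a unit flow to infinity that avoids this cable and splits equally at every hub. Each hub has at least $q-1$ outgoing cables and total resistance at most $q/B\le1/(q-1)$. So the flow has energy at most

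$$\sum_{i\ge0}(q-1)^{-i}\cdot\frac3{q-1}\le\kappa.$$

The cable has resistance at least 1. By Thomson's principle, the walk from its initial node therefore reaches the far end with probability at most $\kappa$.

Suppose the walk starts on the cable or behind it. Let $f_t$ be the fraction of the cable's resistance lying behind the walk. Set $f_t=0$ when the walk is behind the cable, and freeze $f_t=1$ once it reaches the far end. Then $f_t$ is a submartingale, whose drift $a_t\ge0$ vanishes except at the initial node. By transience, $f_\infty$ is the indicator of crossing. Therefore

$$\mathbb E\Big[\sum_{s\ge t}a_s\,\Big|\,\mathcal F_t\Big]=\mathbb E[f_\infty\mid\mathcal F_t]-f_t\le\kappa.\tag{7}$$

**Lemma 12.** Let $f_t,g_t$ be these processes for two co-adapted walks and two cables. Put $\Pi_t=(f_t+\kappa)(g_t+\kappa)$, and let $\sigma$ be the first time either walk crosses. Then

$$\mathbb E[\Pi_\sigma;\ \sigma<\infty]\le q\,\Pi_0,\qquad \mathbb E[\Pi_\sigma;\ \sigma<\infty,\ f_\sigma g_\sigma=0]\le3\,\Pi_0.$$

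If the cables have different colors, then $\mathbb E[\Pi_\sigma;\ \sigma<\infty]\le\Lambda\Pi_0$.

*Proof.* By Fatou's lemma it suffices to estimate at the times $\nu=\min\{\sigma,t\}$. By (7),

$$\mathbb E[\Pi_\nu-f_\nu g_\nu]\le\Pi_0-f_0g_0+2\kappa^2\le3\Pi_0.\tag{8}$$

Also $\mathbb Ef_\nu g_\nu\le f_0+\kappa\le\Pi_0/\kappa$. Since $3+1/\kappa\le q$, the first two claims follow.

Now let $f$ belong to a cable of color $\chi$ and $g$ to one of color $\chi'>\chi$. Let $a'_s$ be the drift of $g$. Expanding the increments of the product gives

$$\mathbb Ef_\nu g_\nu\le f_0g_0+\mathbb E\sum_sg_sa_s+\mathbb E\sum_sf_sa'_s+\mathbb E\sum_s|f_{s+1}-f_s|\,|g_{s+1}-g_s|.$$

For the first sum we argue as in the Garsia–Neveu lemma [17]. Apply (7) at the first time $g$ exceeds $y$, integrate over $y$, and use Doob's maximal inequality:

$$\mathbb E\sum_sg_sa_s\le\kappa\int_0^1\Pr[\sup g>y]\,dy\le\kappa\int_0^1\min\Big\{1,\frac{g_0+\kappa}y\Big\}dy\le(1+\log q)\,\Pi_0.$$

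The second sum obeys the same bound.

For the third, consider a cable edge across which $f$ changes by $\xi$. By Doob's upcrossing inequality, it is traversed at most $2/\xi+1$ times in expectation before $f$ is frozen. Hence $\mathbb E\sum_s|f_{s+1}-f_s|\le4Q^\chi+1\le5Q^\chi$. Every increment of $g$ has modulus at most $Q^{-\chi'}$. So the third sum contributes at most $5/Q\le\kappa^2$.

Adding the first inequality of (8) and using $\kappa^2\le\Pi_0$ gives $\mathbb E\Pi_\nu\le\Lambda\Pi_0$. ∎

#### Closing one route

We may assume $r\ge1$. Let $\tau$ be the first time that $\mathrm{dist}_H(\pi X_t,\pi Y_t)\le r$. Since $\pi$ is 1-Lipschitz, it suffices to bound $\Pr[\tau\le N^{1-\eta}]$.

A route from $\pi X_s$ to $\pi Y_s$ can be *carried* along with the walks: extend it at both ends by their steps and cancel backtracking. This operation is invertible and changes the length by at most 2 per step. If the walks are lifted so that the route lifts to the geodesic between them, the carried length is their distance in the universal cover of $H$.

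Fix $s$, condition on $\mathcal F_s$ with $\tau\ge s$, and fix such a route $e_1,\dots,e_j$ with $j\le\ell$. We claim that

$$\Pr[\tau<\infty\text{ and the carried route has length}\le r\text{ at time }\tau]\le q^{2\beta\ell+r+6-j}.\tag{9}$$

We may assume $j>r+6$. Lift the walks as above. They are at *stage* $(i,i')$ if $e_i$ is the first cable of the route that $X$ has not yet crossed, and $e_{i'}$ is the corresponding cable for $Y$, counted from the other end. At this stage the carried length is at least $i'-i-1$. Stop at the first stage with $i'-i\le r+3$.

On the event in (9), the carried length is at most $r+2$ at time $\tau-1$. So the stages form a schedule that finishes before $\tau$ and contains at least $j-r-4$ crossings.

Fix one such schedule. In each stage, use the quantity $\Pi$ of its two cables. On the event that the stage ends before $\tau$, Lemma 12 bounds the expected growth of $\Pi$ as follows.

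- If the colors differ, the factor is at most $\Lambda$.
- If the pair is resonant, the factor is at most $q$.
- If $e_i$ and $e_{i'}$ are the same edge of $H$, the factor is at most $3\le\Lambda$. Indeed, $f_\sigma g_\sigma>0$ would put the projected walks within distance 1, which cannot happen before $\tau$.

On passing to the next stage, each crossing replaces a factor $1+\kappa$ of $\Pi$ by $\kappa$. Initially $\Pi\le4$, and always $\Pi\ge\kappa^2$. Conditioning successively on the stages, the probability of completing this schedule before $\tau$ is at most

$$4\kappa^{-2}\Lambda^jq^{\beta\ell}\kappa^{j-r-4}\le(4\Lambda)^jq^{\beta\ell+r+6-j}.$$

There are at most $3^j$ schedules, and $12\Lambda\le q^\beta$. This proves (9).

#### Summing over routes

Start from nodes that are not near, and suppose $\tau\le T=N^{1-\eta}$. Carry a shortest route at time $\tau$ backwards. Either its length at time 0 lies in $(\ell/3,\ell]$, or its length is $\ell-1$ or $\ell$ at some time $s\in[1,\tau]$. By Lemma 11(ii) and (9),

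$$\Pr[\tau\le T]=O\Big(q^r\,n^{2\beta}\log^{10}n\cdot\big(n^{-1/3}+T/n\big)\Big).$$

This is $o(1)$, because $2\beta=\eta/2\le1/6$ and $q^r$ is polylogarithmic. ∎

### A.5 Proof of Proposition 8

Take $\lambda\in[1/2,1)$ as in (2), and an integer $C\ge2$ with $\lambda^{-(C-1)}\ge12Cb^2$. Put $R_j=C^j$ and $M_j=(3C)^{R_j}$. Let $J\ge1$ be least with $M_{J-1}\ge3\log N$, and set $R=R_J=O(\log\log N)$. With $p_0=(1-\alpha)/d$, define

$$\theta_0=p_0b^{-3C}/2,\qquad\theta_{j+1}=(1-2^{-R_j})\,\theta_j.$$

Every $\theta_j$ exceeds $c_0:=\theta_0/4$.

Fix $u_0,v_0$ at distance more than $2R$, and condition on the features in $B_R(v_0)$. We show by induction that

$$\Pr[\delta_{R_j}(u,v)<\theta_j]\le b^{-3CR_j}\qquad\text{for }u\in B_{R-R_j}(u_0),\ v\in B_{R-R_j}(v_0).$$

After the conditioning, this event depends only on the features in $B_{R_j}(u)$.

For $j=0$, the value $Px(v)$ is fixed, while $Px(u)$ contains an independent uniform feature with coefficient $p_0$. So the probability is at most $2\theta_0/p_0=b^{-3C}$.

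For the inductive step, take $u,v$ as required at scale $j+1$, and put $t=(C-1)R_j$. Let $S$ be the set of $z\in B_t(u)$ such that $\delta_{R_j}(z,y)<\theta_j$ for some $y\in B_t(v)$. By (4),

$$\delta_{R_{j+1}}(u,v)\ge\theta_j\,(1-P^t(u,S)).$$

Failure at scale $j+1$ thus forces $P^t(u,S)>2^{-R_j}$. By (2), $P^t(u,z)\le2\lambda^t$ for large $N$, so $|S|\ge4^{-R_j}\lambda^{-t}\ge b^{2R_j}M_j$. Hence $S$ contains $M_j$ nodes at mutual distances more than $2R_j$.

For any fixed set of nodes so separated, their memberships in $S$ are independent. A union bound shows that failure has probability at most

$$\big(b^{2t}\,b^{-3CR_j}\big)^{M_j}\le b^{-R_{j+1}M_j}\le b^{-3CR_{j+1}}.$$

At the last step, the middle expression is at most $N^{-3}$. A union bound over $u_0,v_0$ finishes the proof. ∎

### A.6 Proof of Proposition 9

Keep $\lambda$ and $p_0$ from A.5. Put $\theta=c_1/8$, and fix $m\ge3$ with $2\lambda^{m-1}/(1-\lambda)\le\theta/2$. Set

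$$c_2=\frac{\theta}{320\,b^m},\qquad k_0=\min\Big\{k,\Big\lfloor\frac{c_2N}{\log N}\Big\rfloor\Big\},\qquad s=\min\Big\{T,\Big\lfloor\frac{2c_2N}{k_0}\Big\rfloor\Big\}.$$

For large $N$ we have $s\ge\log N\ge2(R+m)$.

**Choosing the switches.** For every edge $e$, fix a path $r_0(e),\dots,r_m(e)$ with $\mathrm{dist}(r_j(e),e)=j$. Choose $2k_0$ independent uniform edges and group them in pairs $(e_i,\tilde e_i)$. Put

$$a_i=r_0(e_i),\qquad u_i=r_m(e_i),\qquad v_i=r_{m-1}(\tilde e_i).$$

The *load* of a chosen edge is the sum of $P^t(z,e)$ over nodes $z$ within distance $m$ of it, times $0\le t\le s$, and the other $2k_0-1$ chosen edges $e$. Here an edge is regarded as a set of two nodes. The expected load is at most $16b^mk_0s/N\le\theta/10$.

Call pair $i$ *linked* if some node near $u_i$ is within distance $2m$ of some node near $v_i$. Given $e_i$, only $O(N^{4/5})$ choices of $\tilde e_i$ make the pair linked. Call a pair *good* if it is not linked and both of its loads are at most $\theta$. Each pair is good with probability at least $0.8-o(1)$, so some outcome has at least $k_0/2$ good pairs.

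For each good pair, delete $e_i$ and $\tilde e_i$, join $a_i$ to $r_0(\tilde e_i)$, and join the two remaining endpoints. The $t=0$ terms of the loads show that the deleted edges are at mutual distances more than $m$. So the result $G'$ is a simple $k$-rewiring, and it contains paths of length $m$ from $a_i$ to both $u_i$ and $v_i$. Let $S$ be the set of endpoints of deleted edges. From now on, $i$ ranges over good pairs.

**Each $a_i'$ is far from all of $G$.** A walk from $z\in\{u_i,v_i\}$ hits $S$ within $s$ steps with probability at most $2\theta$. Indeed, the other edges contribute at most the load, and its own edge contributes at most $\sum_{t=m-1}^s2(\lambda^t+1/N)\le\theta$. The two kernels agree outside $S$, so

$$\delta_t(z,z')\le2\theta\qquad(1\le t\le s).$$

Fix $y\in V$ and $R+m\le t\le s$. Since pair $i$ is not linked, some $z\in\{u_i,v_i\}$ is near no node of $B_m(y)$. By the triangle inequality, $z'$ is at $\delta_{t-m}$-distance at least $c_1-2\theta\ge c_1/2$ from every node of that ball. Since $P^m(a_i',z')\ge p_0^m$, (4) gives

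$$\delta_t(a_i',y)\ge p_0^mc_1/2.\tag{10}$$

**Accumulation over depth.** For $z\in V'$, put $\varphi_t(z)=\min_{y\in V}\delta_t(z,y)$. The recursion for $\delta_t$ gives $\varphi_{t+1}\ge P\varphi_t$. So the average $\bar\varphi_t$ is nondecreasing in $t$. Also $\Delta_t\ge\bar\varphi_t$.

Let $\log N\le t\le s$. Let $Y$ be a stationary walk on $G'$, and let $\sigma$ be its first time in $S$. By reversibility, for $j\le s$,

$$\Pr[\sigma=j,\ Y_j=a_i']=\frac1N\,{\Pr}_{a_i'}[Y_1,\dots,Y_j\notin S]\ge\frac{p_0^m(1-2\theta)}N.$$

The inequality follows by walking along the fixed path to $u_i'$ and then avoiding $S$.

The process $\varphi_{t-j}(Y_j)$ is a nonnegative supermartingale. Stop it at $\min\{\sigma,\lfloor t/2\rfloor\}$ and apply (10). Summing over $i$ and $j\le t/2$ gives $\bar\varphi_t=\Omega(k_0t/N)$.

By monotonicity, $\Delta_t=\Omega(k_0\min\{t,s\}/N)$ for all $t\ge\log N$. In this range, the definitions of $k_0$ and $s$ give $k_0\min\{t,s\}=\Omega(\min\{kt,kT,N\})$. ∎

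### A.7 Proof of Theorem 5

Take the graphs of Theorem 7, $\alpha=1/(1+\epsilon d)$, and features as in Proposition 8. Let $T=\lfloor N^{1-\eta}\rfloor$. Apply Theorem 7 with $r=2R$. By (4), nodes that are not near satisfy $\delta_t(u,v)\ge c_0/2$ for $R\le t\le T$. Proposition 9 now gives the required lower bound for $\Delta_L$.

It remains to show $\Delta_L\le\overline{\mathrm{TMD}}_L$. Take a coupling of simple random walks, with uniform starting nodes, that attains $\overline{\mathrm{TMD}}_L$. At each step toss one independent coin and hold both walks with probability $\alpha$. This is a co-adapted coupling of $P_\alpha$-walks. Its number of moves by time $L$ has law $\mathrm{Bin}(L,1-\alpha)$, which is $\mu$ for Pascal weights. By Jensen's inequality and (4),

$$\overline{\mathrm{TMD}}_L=\mathbb E|x_{X_L}-x_{Y_L}|\ge\mathbb E\,\delta_1(X_{L-1},Y_{L-1})\ge\Delta_L.$$

This proves the theorem. ∎

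### A.8 Proof of Theorem 10

Put $\nu=1+\epsilon d$ and $P=P_{1/\nu}$, so that the aggregation step of the GIN is $\nu P$.

**(a)** We use Kantorovich duality. For $1\le l<L$ and each pair $u,v\in V\sqcup V'$, choose a function $f$ that is 1-Lipschitz for $\delta_l$ and satisfies $|Pf(u)-Pf(v)|=\delta_{l+1}(u,v)$. Let $F_l$ be this family, which has at most $2N^2$ members. Let $F_L$ consist of one function that is 1-Lipschitz for $\delta_L$ and whose averages over $V$ and $V'$ differ by $\Delta_L$.

We arrange inductively that $z_u^{(l)}=\nu^l(f(u))_{f\in F_l}$ on both graphs. The inputs to $\phi^{(l)}$ at $u$ and $v$ are at sup-distance exactly $\nu^l\delta_l(u,v)$. For $l=1$ this is the definition of $\delta_1$, and for $l>1$ it follows from the choice of $F_{l-1}$. The required outputs are at most that far apart. So they define a 1-Lipschitz map on the inputs that occur, and McShane's theorem extends it coordinatewise to the whole space. With the identity as readout, $|h(G)-h(G')|=N\nu^L\Delta_L$. The bound on $\Delta_L$ was proved in A.7.

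**(b)** Divide $z^{(l)}$ by $\nu^lK_1\cdots K_l$. Each layer then applies $P$ followed by a 1-Lipschitz map. With $\lambda=1-(1-1/\nu)\gamma$, each layer multiplies $\sum_{u,v\in V}\|z_u-z_v\|_2^2$ by at most $\lambda^2$, and it does not increase the diameter. This sum equals $2N\sum_u\|z_u-\bar z\|_2^2$, where $\bar z$ is the mean. So after $l$ layers, the representations in $G$ have diameter at most $\min\{1,\sqrt N\lambda^l\}$.

Write $Pz-P'z'=P'(z-z')+(P-P')z$. By (3), layer $l+1$ increases $\sum_u\|z_u-z'_u\|_2$ by at most $(4k/d)\min\{1,\sqrt N\lambda^l\}$. The sum over $l$ is $O(k\log N/(1-\lambda))$. Applying the readout and dividing by $N$ gives the claim. ∎
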